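\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{Optimal Noise Tolerance for Tensor Decomposition\\ from Inexact Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor power method accesses a tensor only through contractions, and in streaming or private computation each contraction has its own error. We determine how large these errors may be. Suppose each error has norm at most $\epsilon$ and inner product at most $\eta$ with each of the $k$ orthonormal components in $\R^d$. We recover all components from $\tilde O(d^2)$ contractions whenever $\epsilon\le c\lmin$ and $\eta\le c\lmin/d$, with error $O(\min\{\epsilon,\sqrt d\,\eta\}/\lambda_i)$ and in subexponential time. Both conditions and the error are optimal up to logarithmic factors. For $\epsilon\le c\lmin/\sqrt d$ we give a quadratically convergent power method that uses $\tilde O(k)$ contractions. Just above this noise level, every algorithm needs $\Omega(d)$. As applications, we obtain a sharper streaming bound and private recovery of all components.
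\end{abstract}

\section{Introduction}

Many latent variable models can be learned by decomposing an orthogonal tensor $T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$ in dimension $d$ \cite{aghkt}. The usual algorithm is the tensor power method, which repeatedly evaluates the contraction $T(I,u,u)$. In applications the evaluation is inexact. It may use a new batch of samples, or include noise added for privacy. The errors of different iterations then need not come from any one perturbed tensor.

Wang and Anandkumar \cite{wa} gave an analysis suited to this situation. It separates the norm $\epsilon$ of each error from its size $\eta$ along the components. Their main theorem asks for $\epsilon\lesssim\lmin/\sqrt k$ and $\eta\lesssim\min\{\epsilon/\sqrt k,\lmin/d\}$, and bounds the error in $v_i$ by $O(\epsilon/\lambda_i)$. They left open whether its linear convergence rate is necessary, and whether their private method can recover components beyond the first.

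In this paper we find the limits of this noise model. We remove both factors $\sqrt k$ from the conditions, so the errors may be a constant fraction of $\lmin$. We also lower the estimation error to $O(\min\{\epsilon,\sqrt d\,\eta\}/\lambda_i)$. Lower bounds show that, with polynomially many contractions, neither the conditions nor the error can be improved by more than a logarithmic factor.

Large errors have a cost. The number of contractions needed jumps from $\tilde O(k)$ to $\Omega(d)$ when $\epsilon$ passes $\lmin/\sqrt d$ by a polylogarithmic factor. In particular, the theorem of \cite{wa} needs a correction when $k\ll d$, and we give a direct counterexample. Below the jump, a simple variant of the power method answers both open questions. Above it, our algorithm makes polynomially many contractions, but its running time is $\exp(O(\sqrt{d\log d}))$. We do not know a polynomial-time algorithm there.

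\subsection{Related work}

\paragraph{Noisy power methods}
The split of the error into two parts goes back to the matrix analysis of Hardt and Price \cite{hp}. For tensors, \cite{aghkt} proved quadratic convergence under noise $O(\lmin/d)$, and SVD initialization allows $O(\lmin/\sqrt d)$ \cite{agj}. Wang and Lu \cite{wl} iterate on all components at once and improve running time and streaming sample complexity, with guarantees that depend on gaps between the weights. Belkin, Rademacher and Voss \cite{brv} allow an inexact gradient oracle whose error is polynomially small in the dimension. We know of no earlier guarantee for independently corrupted contractions with errors of constant relative norm.

\paragraph{A single perturbed tensor}
If one tensor $T+\Delta$ is given in full, $\|\Delta\|_\op\le c\lmin$ suffices for identifiability \cite{ay1}. From a warm start and under further conditions, the error of the power method is governed by contractions of $\Delta$ with the components \cite{ay2}. For unit weights, Ma, Shi and Steurer \cite{mss} give a polynomial-time algorithm when the $d\times d^2$ unfolding of $\Delta$ has small constant norm. These results assume that all contractions come from the same tensor, so they are incomparable with ours.

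\paragraph{Query lower bounds}
Lower bounds are known for exact products with a random spiked matrix \cite{ser} or tensor \cite{tpca}. We use the familiar device of exposing a random vector one direction at a time. The new difficulty is that every answer must be almost exact along the hidden vector.

\paragraph{Techniques we build on}
Our search corrects a model of $T$ by Kaczmarz projections \cite{kac}. Correcting only after a wrong prediction, and counting corrections with a potential, follows the iterative constructions of private query release \cite{gru}. We also need to list nearly rank-one matrices in a subspace. Related optimization problems are known to be solvable in time $\exp(\tilde O(\sqrt d))$ \cite{bks,ahr,jwx}. We give a short proof of the version we need by combining subspace enumeration \cite{abs} with the random contractions of \cite{mss}.

\subsection{Notation and Preliminaries}

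Throughout, $d\ge2$ and $T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$, where $v_1,\dots,v_k\in\R^d$ are orthonormal and the weights are positive, with extremes $\lmin$ and $\lmax$. Thus $T(I,u,u)=\sum_i\lambda_i\ip{u,v_i}^2v_i$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

\begin{defn}[Inexact contractions]
Let $0<\eta\le\epsilon$. An \emph{$(\epsilon,\eta)$-oracle} answers a unit query $u$ with
\[
y(u)=T(I,u,u)+\xi,\qquad \|\xi\|\le\epsilon,\qquad \max_{i\le k}|\ip{\xi,v_i}|\le\eta .
\]
The error $\xi$ is chosen anew at each query. It may depend arbitrarily on $T$, on $u$ and on the past.
\end{defn}

A fixed perturbation with $\|\Delta\|_\op\le\epsilon$ and $\max_i\|\Delta(v_i,I,I)\|_\op\le\eta$ is a special case. We call estimates $(\hat\lambda_i,\hat v_i)_{i\le k}$ \emph{$\zeta$-accurate} if, after relabeling,
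\[
|\hat\lambda_i-\lambda_i|\le\zeta\quad\text{and}\quad\|\hat v_i-v_i\|\le\zeta/\lambda_i\qquad\text{for all }i\le k.
\]
Our algorithms are given $k,\epsilon,\eta$ and the iteration count
\[
R=\lceil C\log\log(d\lmax/\eta)\rceil .
\]
The notation $\tilde O$ hides powers of $\log(d\lmax/\eta)$. Running times count real arithmetic operations, and an eigendecomposition is taken to cost polynomial time.

\paragraph{Power iteration with shrinkage deflation}
We keep a set $\cB$ of vectors, each an estimate of some $\lambda_jv_j$. Deflation uses soft-thresholded coefficients:
\begin{equation}\label{eq:defl}
D(u)=\sum_{b\in\cB}\left(\frac{(|\ip{b,u}|-8\epsilon)_+}{\|b\|}\right)^2b,\qquad \bar y(u)=y(u)-D(u).
\end{equation}
The threshold makes the coefficients sum to at most one, so deflation errors do not grow with $k$. The routine $\textsc{Power}(u)$ performs the update $u\gets\bar y(u)/\|\bar y(u)\|$ a total of $R$ times, leaving $u$ unchanged if $\bar y(u)=0$. It then makes one more query and returns $u$ and $b=\bar y(u)$.

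\section{Optimal Noise Analysis for Inexact Contractions}\label{sec:main}

We begin with the statement that we improve.

\medskip\noindent\textbf{Statement} (\cite{wa}, Theorem 2.2, in our notation). \emph{Run the robust tensor power method on $T+\Delta$, with $\Omega(k\log 2k)$ random starts per component and $\Omega(\log(d\lmax/\epsilon))$ iterations per start. Suppose that the errors at its iterates obey the $(\epsilon,\eta)$ bounds with}
\begin{equation}\label{eq:old}
\epsilon\le c\lmin/\sqrt k,\qquad \eta\le\min\{\epsilon/\sqrt k,\ c\lmin/d\}.
\end{equation}
\emph{Then the output is $O(\epsilon)$-accurate with probability at least $0.9$.}
\medskip

Its key step (Lemma C.2 in \cite{wa}) assumes in addition that the error norm is at most $\lambda_1/(40\sqrt d)$. This does not follow from \eqref{eq:old}, and an assumption of this kind is needed.

\begin{prop}\label{prop:counter}
Let $T=v^{\otimes3}$ and $\epsilon\in(0,1)$. There is a symmetric $\Delta$ with $\|\Delta\|_\op\le\epsilon$ and $\Delta(v,I,I)=0$ for which the following holds. With probability at least $1-2Le^{-d\epsilon^2/32}$, all power iterates of $T+\Delta$ from $L$ uniformly random starts satisfy $|\ip{u,v}|\le\epsilon/3$.
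\end{prop}
\begin{proof}
Fix a unit vector $w\perp v$ and write $u=av+x$ with $x\perp v$. Let $\Delta(u,u,u)=\epsilon\ip{w,x}\|x\|^2$. Then $\Delta(I,u,u)=\frac\epsilon3(\|x\|^2w+2\ip{w,x}x)$ is orthogonal to $v$ and has norm at least $\epsilon\|x\|^2/3$. One step therefore maps $r=|a|/\|x\|$ to at most $3r^2/\epsilon$, which preserves $r\le\epsilon/3$. This inequality holds at the start if $|a|\le\epsilon/4$. Now apply Lemma~\ref{lem:tails}(a).
\end{proof}

Thus the plain power method needs $e^{\Omega(d)}$ contractions at constant $\epsilon$. Our main theorem shows that polynomially many suffice, in a range larger than \eqref{eq:old}.

\begin{thm}[Optimal noise tolerance]\label{thm:main}
Suppose that
\begin{equation}\label{eq:new}
\epsilon\le c\lmin,\qquad\eta\le c\lmin/d .
\end{equation}
For every $(\epsilon,\eta)$-oracle, with probability at least $0.9$, Algorithm~\ref{alg:main} makes $O(d^2+kR)$ queries and returns estimates that are
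\[
C\min\{\epsilon,\sqrt d\,\eta\}\text{-accurate}.
\]
On this event its running time is $\exp(O(\sqrt{d\log d}))\cdot\log(\lmax/\eta)$.
\end{thm}

\begin{algorithm}[t]
\caption{Self-correcting tensor power method}\label{alg:main}
\begin{algorithmic}[1]
\State \emph{Model}: query all $e_p$ and all $u_{pq}^\pm=(e_p\pm e_q)/\sqrt2$ with $p<q$. Define a linear map $\cM$ from symmetric matrices to $\R^d$ by $\cM(e_pe_p^\top)=y(e_p)$ and $\cM(e_pe_q^\top+e_qe_p^\top)=y(u_{pq}^+)-y(u_{pq}^-)$.
\State \emph{Candidates}: compute the list $\cL$ of Lemma~\ref{lem:list} for the range of the adjoint $\cM^*$. Set $\cB=\emptyset$.
\While{$|\cB|<k$}
\State \emph{Prediction}: take $u\in\cL$ maximizing $\|\cM(uu^\top)-D(u)\|$, and query $y=y(u)$.
\If{$\|y-\cM(uu^\top)\|>3\epsilon$}
\State \emph{Correction}: $\cM\gets\cM+(y-\cM(uu^\top))\ip{uu^\top,\cdot\,}$.
\Else
\State \emph{Power iteration}: $(u,b)\gets\textsc{Power}(u)$.
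\State Output $(\|b\|,b/\|b\|)$ if $\epsilon\le\sqrt d\,\eta$, and the refined pair of Lemma~\ref{lem:refine} otherwise.
\State \emph{Deflation}: add $b$ to $\cB$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The model $\cM$ may be far from $T$, but its slices along the $v_i$ are accurate. It therefore always predicts a large answer somewhere. If the oracle confirms the prediction, we have a warm start. Otherwise we correct the model. At most $d^2/3$ corrections can occur, which is too few to spoil the accurate slices.

For smaller $\epsilon$ no model is needed.

\begin{thm}[Fast recovery]\label{thm:fast}
Let $1\le K\le d$, and suppose that
\[
\epsilon\le c\lmin\sqrt{K/d},\qquad \eta\le c\lmin K/d .
\]
Put $L=\lceil16e^{2K}k\ln(20k)\rceil$ and $J=\min\{k,\lceil 1+C\ln(2k)\ln(\lmax/\lmin)\rceil\}$. With probability at least $0.95$ over its starting vectors, Algorithm~\ref{alg:fast} returns $8\epsilon$-accurate estimates against every $(\epsilon,\eta)$-oracle. It uses at most $2J(R+1)$ rounds of at most $L$ parallel queries, $O(dL)$ memory, and $O(dk)$ arithmetic per query.
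\end{thm}

\begin{algorithm}[t]
\caption{Parallel tensor power method with shrinkage deflation}\label{alg:fast}
\begin{algorithmic}[1]
\State \emph{Initialization}: draw $L$ independent uniform unit vectors. Set $\cB=\emptyset$.
\While{$|\cB|<k$}
\State \emph{Power iteration}: run \textsc{Power} from each start, obtaining $(u_\tau,b_\tau)$ for $\tau\le L$.
\State \emph{Selection}: for each $\tau$ with $\|b_\tau\|\ge0.95\max_{\tau'}\|b_{\tau'}\|$, let $(u'_\tau,b'_\tau)=\textsc{Power}(u_\tau)$.
\State \emph{Deflation}: add to $\cB$ a maximal subset of the $b'_\tau$ with pairwise cosines at most $1/2$.
\EndWhile
\State Output $(\|b\|,b/\|b\|)$ for each $b\in\cB$.
\end{algorithmic}
\end{algorithm}

The next theorem bounds what any algorithm can achieve.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $d\ge C$, $k\le d/2$, $\lambda_1=\dots=\lambda_k=1$ and $\zeta\le0.1$. Suppose a randomized algorithm with unlimited computation makes at most $Q\ge1$ queries. Suppose it is $\zeta$-accurate with probability at least $0.9$ for every such $T$ and every $(\epsilon,\eta)$-oracle. Then:
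\begin{enumerate}
\item[(a)] $\epsilon<1$;
\item[(b)] $\eta\le 4\ln(4Q)/d$;
\item[(c)] $\zeta\ge c\min\{\epsilon,\ \eta\sqrt{d/\ln(2Q)}\}$;
\item[(d)] if $\epsilon\ge C(\ln d)^{13}/\sqrt d$ and $\eta\ge d^{-10}$, then $Q\ge cd$.
\end{enumerate}
\end{thm}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. We compare them with \cite{wa} in three regimes.
\begin{enumerate}
\item \emph{Noise weakly correlated with the signal.} Suppose $\eta\le c\lmin/d$. Theorem~\ref{thm:main} raises the tolerance from the stated $\lmin/\sqrt k$ to $c\lmin$. The error in $v_i$ is $O(1/\sqrt d)$ even at that level, and it tends to zero with $\eta$. By (a)--(c), the two conditions and the error are optimal for polynomial $Q$, up to factors $O(1)$, $O(\log d)$ and $O(\sqrt{\log d})$ respectively.
\item \emph{Round noise.} Suppose $\eta\asymp\epsilon/\sqrt d$, as in both applications of \cite{wa}. Theorem~\ref{thm:fast} with $K=1$ lowers the number of contractions from $\tilde O(k^2)$ to $\tilde O(k)$. The iteration count becomes doubly logarithmic, so the linear rate of \cite{wa} is not forced by the weaker noise conditions. With $K\asymp\log d$ we reach the bound (b), up to a constant, in polynomial time.
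\item \emph{The transition.} By (d), no method with $o(d)$ contractions improves the condition on $\epsilon$ in Theorem~\ref{thm:fast} by more than a polylogarithmic factor. This holds even for errors that are almost orthogonal to the signal.
\end{enumerate}

\section{Streaming Tensor Decomposition with Shared Samples}

We use the streaming model of \cite{wa}. The samples $x\in\R^d$ are i.i.d., $\mathbb Ex^{\otimes3}=T$, and
\[
\mathbb E\exp\ip{A,x^{\otimes3}-T}\le\exp(\sigma^2\|A\|_F^2/2)\quad\text{for all tensors }A.
\]
In each round of Algorithm~\ref{alg:fast}, we answer all queries $u$ by averaging $\ip{x,u}^2x$ over one fresh batch.

\begin{thm}\label{thm:stream}
Let $\eta\le c\lmin/d$. With probability at least $0.9$, this method returns $8\sqrt d\,\eta$-accurate estimates from $\tilde O(1+\sigma^2/\eta^2)$ samples, using $O(dk\log2k)$ memory.
\end{thm}

For weights of constant order, accuracy $O(1/\sqrt d)$ takes $\tilde O(1+\sigma^2d^2)$ samples. The bound in Corollary 3.1 of \cite{wa} is $\tilde O(\sigma^2kd^2)$. No gaps between the weights are required. The proof is in Appendix~\ref{app:apps}.

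\section{Differentially Private Recovery of All Components}

As in \cite{wa}, two symmetric tensors are neighbors if they differ by plus or minus the sum of the six permutations of some $e_p\otimes e_q\otimes e_r$. An algorithm $A$ is $(\varepsilon,\delta)$-private if $\Pr[A(T)\in O]\le e^\varepsilon\Pr[A(T')\in O]+\delta$ for all neighbors $T,T'$ and all events $O$. The components are $\mu_0$-incoherent if $\sum_i\ip{v_i,e_p}^2\le\mu_0k/d$ for every $p$. We treat $k$, $\mu_0$ and bounds $\lmin,\lmax$ on the weights as public.

Fix $\eta\le c\lmin/d$ and run Algorithm~\ref{alg:fast} with $K=1$ and $\epsilon=\sqrt d\,\eta$. Put
\[
Q=2JL(R+1),\quad \Lambda=\ln(200dQ),\quad m_0=\frac{400\mu_0k\Lambda}{d},\quad \nu=\frac{6m_0\sqrt{8Q\ln(1/\delta)}}{\varepsilon}.
\]
Halt before any query that would exceed the budget $Q$ or that has $\|u\|_\infty^2>m_0$. Answer every other query with $T(I,u,u)+\nu z$, where $z\sim\mathcal N(0,I_d)$ is fresh. Calibrating the noise to $\|u\|_\infty$ follows \cite{hp,wa}.

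\begin{thm}\label{thm:private}
For $0<\varepsilon\le8\ln(1/\delta)$, this method is $(\varepsilon,\delta)$-private. If the components are $\mu_0$-incoherent and $\nu\sqrt{2\Lambda}\le\eta$, it returns $8\sqrt d\,\eta$-accurate estimates of all $k$ components with probability at least $0.9$.
\end{thm}

At $\eta=c\lmin/d$ the requirement is $\varepsilon\gtrsim\mu_0k^{3/2}\sqrt{\ln(1/\delta)}/\lmin$, up to logarithmic factors. Theorem 4.2 of \cite{wa} has $k^2$ in place of $k^{3/2}$, assumes a gap between the top two weights, and recovers only the first component. The proof is in Appendix~\ref{app:apps}.

\section{Conclusion}

We have determined, up to logarithmic factors, the noise that orthogonal tensor decomposition tolerates from polynomially many inexact contractions, and the accuracy it can then reach. Two questions remain for $\lmin/\sqrt d\ll\epsilon\le c\lmin$. One is whether polynomial running time is possible. The other is where the number of contractions lies between $d$ and $d^2$.

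{\small
\begin{thebibliography}{99}
\bibitem{wa} Y. Wang and A. Anandkumar. Online and differentially-private tensor decomposition. NIPS, 2016. arXiv:1606.06237.
\bibitem{aghkt} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
\bibitem{hp} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. NIPS, 2014.
\bibitem{agj} A. Anandkumar, R. Ge and M. Janzamin. Learning overcomplete latent variable models through tensor methods. COLT, 2015.
\bibitem{wl} P.-A. Wang and C.-J. Lu. Tensor decomposition via simultaneous power iteration. ICML, 2017.
\bibitem{brv} M. Belkin, L. Rademacher and J. Voss. Eigenvectors of orthogonally decomposable functions. SIAM J. Comput., 2018.
\bibitem{ay1} A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.
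\bibitem{ay2} A. Auddy and M. Yuan. On spectral learning for odeco tensors: perturbation, initialization, and algorithms. arXiv:2509.25126.
\bibitem{mss} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{tpca} Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
\bibitem{kac} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. Bull. Int. Acad. Polon. Sci. Lett. A, 1937.
\bibitem{gru} A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. TCC, 2012.
\bibitem{bks} B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
\bibitem{ahr} P. Anderson, S. Hopkins and A. Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147.
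\bibitem{jwx} F. G. Jeronimo, P. Wu and H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.
\bibitem{abs} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{and} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
\bibitem{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{bs} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
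\end{thebibliography}}

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:fast}}\label{app:upper}

\subsection{Main lemmas and proofs of the theorems}

Both theorems assume $\eta\le\epsilon\le c\lmin$, and we use this throughout. Call $\cB=\{b_j\}_{j\in F}$ \emph{valid} if, with $U=\{1,\dots,k\}\setminus F$,
\[
\|b_j-\lambda_jv_j\|\le4\epsilon\quad\text{and}\quad|\ip{b_j,v_i}|\le4\eta\qquad(j\in F,\ i\in U).
\]
The empty set is valid. In the lemmas, $\cB$ is valid and $U\ne\emptyset$. For a unit vector $u$ write
\[
a_i=\ip{u,v_i},\qquad \alpha=\Big(\sum_{j\in F}a_j^2\Big)^{1/2},\qquad\lambda_*=\max_{i\in U}\lambda_i,\qquad\beta=5\lambda_*\eta+(40\epsilon)^2 .
\]
The first lemma shows that deflation loses only a constant factor, and almost nothing near a remaining component.

\begin{lem}[Deflation]\label{lem:defl}
The coefficients of the vectors $b$ in \eqref{eq:defl} sum to at most $\alpha^2$. Moreover $\bar y(u)=\sum_{i\in U}\lambda_ia_i^2v_i+\bar\xi$, where
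\[
\|\bar\xi\|\le(1+38\alpha)\epsilon\le40\epsilon,\qquad|\ip{\bar\xi,v_i}|\le(1+4\alpha^2)\eta\le5\eta\quad(i\in U).
\]
\end{lem}

Call $u$ \emph{good for $j\in U$} if $\lambda_j\ge\lambda_*/2$ and, for some $\gamma\in[1/(6\ln 8k),1]$,
\[
\rho:=\max_{i\in U\setminus\{j\}}\frac{\lambda_i|a_i|}{\lambda_j|a_j|}\le1-\gamma,\qquad\gamma\lambda_j^2a_j^2\ge200\beta .
\]
An empty maximum is zero.

\begin{lem}[Quadratic convergence]\label{lem:conv}
If $u$ is good for $j$, then $\textsc{Power}(u)$ returns $(u',b)$ with $\|u'-v_j\|\le1/38$, $\|b-\lambda_jv_j\|\le4\epsilon$, and $|\ip{b,v_i}|\le4\eta$ for all $i\in U\setminus\{j\}$.
\end{lem}

The next two lemmas supply good vectors.

\begin{lem}[Large answers]\label{lem:cert}
If an answer to $u$ has $\|\bar y(u)\|\ge0.9\lambda_*$, then $u$ is good for an index $j\in U$ with $|a_j|\ge0.89$.
\end{lem}

\begin{lem}[Random starts]\label{lem:start}
Under the hypotheses of Theorem~\ref{thm:fast}, the following holds with probability at least $0.95$. For every $U$, and every $j\in U$ with $\lambda_j\ge(1-\gamma_0)\lambda_*$, one of the $L$ starts is good for $j$. Here $\gamma_0=1/(300\ln 8k)$.
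\end{lem}

Algorithm~\ref{alg:main} needs three more lemmas. Let $\mathcal T(X)=\sum_{i\le k}\lambda_i\ip{X,v_iv_i^\top}v_i$, so that $\mathcal T(uu^\top)=T(I,u,u)$ and $\mathcal T^*v_i=\lambda_iv_iv_i^\top$.

\begin{lem}[Corrections]\label{lem:kac}
Algorithm~\ref{alg:main} makes at most $d^2/3$ corrections in total. At all times, $\|\cM^*v_i-\lambda_iv_iv_i^\top\|_F\le2d\eta$ for every $i\le k$.
\end{lem}

\begin{lem}[Candidates]\label{lem:list}
Let $S$ be a space of symmetric $d\times d$ matrices with $\dim S\le d$. In time $\exp(O(\sqrt{d\log d}))$ one can draw a list $\cL$ of unit vectors with the following property. For each unit $v$ such that $vv^\top$ is within Frobenius distance $2c$ of $S$, with probability at least $1-1/(10d)$ some $u\in\cL$ has $\ip{u,v}\ge0.99$.
\end{lem}

\begin{lem}[Refinement]\label{lem:refine}
Let $j\in U$, $\lambda_j\ge\lambda_*/2$ and $\|b-\lambda_jv_j\|\le4\epsilon$. From $b$, with $O(d)$ queries and time polynomial in $d$ and linear in $\log(2\epsilon/\eta)$, one can compute $(\hat\lambda,\hat v)$ with $|\hat\lambda-\lambda_j|+\lambda_j\|\hat v-v_j\|\le C\sqrt d\,\eta$.
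\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:kac}, each $v_iv_i^\top$ is within $2d\eta/\lambda_i\le2c$ of the range of the initial $\cM^*$. By Lemma~\ref{lem:list}, with probability at least $0.9$ the list contains, for every $i$, a vector $u_i$ with $\ip{u_i,v_i}\ge0.99$. Assume this event.

Suppose $\cB$ is valid, and take $i\in U$ with $\lambda_i=\lambda_*$. Lemmas~\ref{lem:defl} and~\ref{lem:kac} give
\[
\ip{\cM(u_iu_i^\top)-D(u_i),v_i}\ge0.98\lambda_*-2d\eta-4\eta\ge0.95\lambda_* .
\]
So the maximizer $u$ has $\|\cM(uu^\top)-D(u)\|\ge0.95\lambda_*$. If no correction is made, then $\|\bar y(u)\|\ge0.95\lambda_*-3\epsilon\ge0.9\lambda_*$. By Lemmas~\ref{lem:cert} and~\ref{lem:conv}, the vector $b$ then estimates a new component, and $\cB$ stays valid.

The pair $(\|b\|,b/\|b\|)$ is $8\epsilon$-accurate, and the refined pair is $C\sqrt d\,\eta$-accurate. The number of queries is at most $d^2+d^2/3+k(R+2)+O(dk)$. The list is scanned $O(d^2)$ times, which gives the running time.
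\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Assume the event of Lemma~\ref{lem:start}, and consider a pass of the loop that begins with $\cB$ valid. Every run has $\|b_\tau\|\le\lambda_*+40\epsilon\le1.01\lambda_*$. For each $j\in U$ with $\lambda_j\ge(1-\gamma_0)\lambda_*$, some run ends within $1/38$ of $v_j$ and has $\|b_\tau\|\ge0.98\lambda_*$. This run is selected, and every selected run has $\|b_\tau\|\ge0.93\lambda_*$.

By Lemmas~\ref{lem:cert} and~\ref{lem:conv}, each $b'_\tau$ satisfies the validity bounds for some index in $U$. If $u_\tau$ is within $1/38$ of $v_j$, that index is $j$. Two vectors $b'_\tau$ have cosine above $1/2$ exactly when their indices agree. Hence $\cB$ stays valid, and every $j$ with $\lambda_j\ge(1-\gamma_0)\lambda_*$ leaves $U$. There are thus at most $\min\{k,1+\gamma_0^{-1}\ln(\lmax/\lmin)\}\le J$ passes, each of $2(R+1)$ rounds.
\end{proof}

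\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:defl}]
Let $\hat a_j=(|\ip{b_j,u}|-8\epsilon)_+/\|b_j\|$. By validity, $|\ip{b_j,u}|$ is within $8\epsilon$ of $\|b_j\||a_j|$. Hence
\[
0\le|a_j|-\hat a_j\le16\epsilon/\|b_j\|\le17\epsilon/\lambda_j .
\]
It follows that $\sum_{j\in F}\hat a_j^2\le\alpha^2$ and $0\le\lambda_j(a_j^2-\hat a_j^2)\le34\epsilon|a_j|$. Now
\[
\bar\xi=\xi+\sum_{j\in F}\lambda_j(a_j^2-\hat a_j^2)v_j-\sum_{j\in F}\hat a_j^2(b_j-\lambda_jv_j).
\]
The first sum has norm at most $34\epsilon\alpha$ and is orthogonal to $v_i$ for $i\in U$. The second has norm at most $4\epsilon\alpha^2$, and its inner product with such a $v_i$ is at most $4\eta\alpha^2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
For the current iterate put
\[
z=\lambda_j|a_j|,\quad t=\frac{\sqrt{1-a_j^2}}{|a_j|},\quad\theta=\frac{5\lambda_*\eta}{z^2},\quad\delta_0=\frac{2\beta}{\lambda_j^2},\quad\delta=\delta_0\max\{1,t^2\}.
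\]
Then $\theta\le\beta/z^2\le\delta\le2\beta/z^2$, so initially $\delta\le(1-\rho)/100$. A superscript $+$ marks the next iterate.

Suppose $\rho\le1$ and $\delta\le1/100$. Lemma~\ref{lem:defl} gives
\[
\ip{\bar y,v_j}\ge\lambda_ja_j^2(1-\theta)>0,\qquad\lambda_i|\ip{\bar y,v_i}|\le z^2(\rho^2+\theta)\quad(i\in U\setminus\{j\}).
\]
The part of $\bar y$ orthogonal to $v_j$ has squared norm at most
\[
\sum_{i\in U\setminus\{j\}}\big(\lambda_i^2a_i^4+10\eta\lambda_ia_i^2\big)+(40\epsilon)^2\le\rho^2z^2(1-a_j^2)+2\beta .
\]
Thus $\rho^+\le(\rho^2+\theta)/(1-\theta)$ and $(t^+)^2\le(\rho^2+4\delta)\max\{1,t^2\}/(1-\delta)^2$. These imply
\begin{equation}\label{eq:rec}
\rho^+\le\rho^2+3\theta\le\rho^2+3\delta,\qquad\delta^+\le\max\{\delta_0,(\rho^2+8\delta)\delta\}.
\end{equation}

\emph{Stage 1.} While $\rho>1/8$ and $\delta\le(1-\rho)/100$, \eqref{eq:rec} gives $\delta^+\le\delta$ and $1-\rho^+\ge1.09(1-\rho)$. So after $O(\log(2/\gamma))$ steps we have $q:=\max\{\rho,\sqrt\delta\}\le1/8$.

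\emph{Stage 2.} Now $q^+\le\max\{4q^2,\sqrt{\delta_0}\}$, and $\eta/\lambda_*\le\delta_0\le1/100$. After $O(\log\log(\lambda_*/\eta))$ steps, $q\le\sqrt{\delta_0}$ holds and continues to hold. In particular $t\le1$ and $\rho\le1/10$ from then on.

\emph{Stage 3.} Now $z^2\ge\lambda_*^2/8$, so $\theta\le40\eta/\lambda_*$ and $\rho^+\le\max\{2\rho^2,240\eta/\lambda_*\}$. After $O(\log\log(\lambda_*/\eta))$ more steps, $\rho\le240\eta/\lambda_*$ holds and continues to hold. By the triangle inequality, all later steps have
\[
t^+\le\frac{\rho t+80\epsilon/\lambda_j}{1-\theta}=O(\epsilon/\lambda_*).
\]

The stages take fewer than $R$ steps in all. At the last query, $a_j>0$ and $\alpha\le\|u'-v_j\|\le t\le1/38$. So $\|\bar\xi\|\le2\epsilon$ and $|\ip{\bar\xi,v_i}|\le2\eta$ for $i\in U$. For small $c$ we also have
\[
\lambda_j(1-a_j^2)\le\lambda_jt^2\le\epsilon,\qquad\Big\|\sum_{i\in U\setminus\{j\}}\lambda_ia_i^2v_i\Big\|\le\rho\lambda_jt\le\eta .
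\]
Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Lemma~\ref{lem:defl} gives $\sum_{i\in U}\lambda_i^2a_i^4\ge(0.89\lambda_*)^2$. Since $\sum_ia_i^2\le1$, some $j\in U$ has $\lambda_j|a_j|\ge0.89\lambda_*$. Then $\lambda_j\ge0.89\lambda_*$, $|a_j|\ge0.89$, and $|a_i|\le0.46$ for $i\ne j$. So $\rho\le2/3$. As $\beta=O(c\lambda_*^2)$, we may take $\gamma=1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Write a start as $g/\|g\|$ with $g$ standard Gaussian, and let $g_i=\ip{g,v_i}$. Define $h$ by $\Pr[|g_1|>h]=1/(4k)$. Then $1\le h^2\le2\ln8k\le5d$. By Lemma~\ref{lem:tails}(b),
\[
\Pr[g_j^2\ge h^2+2K]\ge\frac1{4k}\cdot\frac{e^{-K}}{2\sqrt{1+2K}}\ge\frac{e^{-2K}}{8k}.
\]
Independently of $g_j$, with probability at least $1/2$, we have $|g_i|\le h$ for all $i\le k$ with $i\ne j$, and $\|g\|^2-g_j^2\le4d$. This uses a union bound and Markov's inequality. By the choice of $L$, with probability at least $0.95$ every $j\le k$ has a start with all these properties. This event does not depend on $U$.

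Let $x=K/(h^2+2K)$, so that $x\ge1/(3\ln8k)=100\gamma_0$. The start for $j$ has $a_j^2\ge(h^2+2K)/(11d)$. If $\lambda_j\ge(1-\gamma_0)\lambda_*$, it also has $\rho\le\sqrt{1-2x}/(1-\gamma_0)\le1-x/2$. With $\gamma=x/2$ we get $\gamma\lambda_j^2a_j^2\ge K\lambda_*^2/(23d)$. This exceeds $200\beta$, because $\beta=O(cK\lambda_*^2/d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kac}]
Let $\cE=\cM-\mathcal T$. Evaluate $\cE$ on the orthonormal basis formed by the $e_pe_p^\top$ and the $(e_pe_q^\top+e_qe_p^\top)/\sqrt2$. This shows that initially $\|\cE\|_F^2\le d^2\epsilon^2$ and $\|\cE^*v_i\|_F^2\le d^2\eta^2$.

A correction at the unit matrix $X=uu^\top$ replaces $\cE(X)$ by the current oracle error $\xi$, and leaves $\cE$ unchanged on $X^\perp$. It occurs only if $\|\cE(X)\|>2\epsilon$. So it lowers $\|\cE\|_F^2$ by at least $3\epsilon^2$ and raises $\|\cE^*v_i\|_F^2$ by at most $\eta^2$. Hence there are at most $d^2/3$ corrections, and $\|\cE^*v_i\|_F^2\le\frac43d^2\eta^2$ throughout.
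\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $(A_l)$ be an orthonormal basis of $S$. Put $H=\sum_lA_l^2$ and $s=\sqrt{d/\ln4d}$. Let $P$ project onto the eigenspaces of $H$ with eigenvalue at most $s$. Since $\operatorname{tr}H\le d$, the range of $I-P$ has dimension at most $d/s$. Construct a $0.01$-net of its unit ball, of size $e^{O(d/s)}$.

Repeat the following $\lceil e^{Cs\ln4d}\rceil$ times. Draw $G=\sum_lg_lPA_lP$ with independent standard Gaussians $g_l$, and let $w$ be a unit eigenvector for its largest eigenvalue. Add to $\cL$ the normalizations of all nonzero vectors $x+\theta w$, with $x$ in the net and $\theta\in\{-1,-0.99,\dots,1\}$. This takes the stated time.

Let $A$ be the projection of $vv^\top$ onto $S$. Neither $H$ nor the law of $G$ depends on the basis, so we may assume $A_1=A/\|A\|_F$. Write $G=g_1PA_1P+G'$. We have $\sum_l(PA_lP)^2\preceq PHP\preceq sI$. By Lemma~\ref{lem:tropp}, $\|G'\|_\op\le t_0:=\sqrt{2s\ln4d}$ with probability at least $1/2$. Independently, $g_1\ge t_0/c$ with probability $e^{-O(s\ln4d)}$. For large $C$, both events occur in some repetition with probability at least $1-1/(10d)$.

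In that repetition, $(\|A\|_F/g_1)G$ is within $3c$ of $(Pv)(Pv)^\top$ in operator norm. The variational principle gives $\ip{w,Pv}^2\ge\|Pv\|^2-6c$, so $Pv$ is within $\sqrt{6c}$ of the line through $w$. Some $x+\theta w$ is therefore within $0.02+\sqrt{6c}\le0.1$ of $v$. Its normalization has inner product at least $0.99$ with $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Write $\lambda=\lambda_j$, $v=v_j$ and $u=b/\|b\|$, so $\|u-v\|\le8\epsilon/\lambda$. Write $v=a(u+x)$ with $x\perp u$. Then $a\ge0.9$ and $\|x\|=O(\epsilon/\lambda)$. For a unit vector $w\perp u$, two queries give
\[
B(w)=\tfrac12\Big[\bar y\big(\tfrac{u+w}{\sqrt2}\big)-\bar y\big(\tfrac{u-w}{\sqrt2}\big)\Big].
\]
Its noiseless part is $\sum_{i\in U}\lambda_i\ip{u,v_i}\ip{w,v_i}v_i$. The term $i=j$ has norm at most $8\epsilon$, and the other terms together have norm at most $16\epsilon$. By Lemma~\ref{lem:defl},
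\[
\|B(w)\|\le64\epsilon,\qquad|\ip{B(w),v}-\lambda a^2\ip{w,x}|\le5\eta .
\]

Define a linear map $N:u^\perp\to\R^d$ by $Nw=B(w)$ on an orthonormal basis. While $\|N\|_\op>128\epsilon$, take a top right singular vector $w$ and replace $Nw$ by a new value $B(w)$, keeping $N$ on the orthogonal complement of $w$. Each replacement lowers $\|N\|_F^2$ by at least $3(64\epsilon)^2$, so there are at most $d/3$ of them. Each raises $\|N^*v-\lambda a^2x\|^2$ by at most $25\eta^2$, and this quantity starts below $25d\eta^2$. Finally query $y_0=\bar y(u)$. We now have
\begin{gather*}
\|N\|_\op\le128\epsilon,\qquad\|N^*(u+x)-\lambda ax\|=O(\sqrt d\,\eta),\\
\|y_0-\lambda u\|=O(\epsilon),\qquad\ip{y_0,u+x}=\lambda a+O(\eta).
\end{gather*}

On the unit ball of $u^\perp$ define $\Psi(x')=N^*(u+x')/\ip{y_0,u+x'}$. The numerator is $O(\epsilon)$, the denominator is $\lambda+O(\epsilon)$, and both are $O(\epsilon)$-Lipschitz. So $\Psi$ maps the ball into itself and is $\frac12$-Lipschitz. Also $\|\Psi(x)-x\|=O(\sqrt d\,\eta/\lambda)$. Hence $\lceil\log_2(\epsilon/\eta)\rceil$ iterations of $\Psi$ from $0$ give $\hat x$ with $\|\hat x-x\|=O(\sqrt d\,\eta/\lambda)$.

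Return $\hat v=(u+\hat x)/\|u+\hat x\|$ and $\hat\lambda=\ip{y_0,u+\hat x}\|u+\hat x\|$. These are $O(1)$-Lipschitz and $O(\lambda)$-Lipschitz in $\hat x$. At $\hat x=x$ they equal $v$ and $\lambda+O(\eta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $v_2,\dots,v_k$, reveal them, and answer their part of each query exactly. What remains is the problem for $T=v^{\otimes3}$ in dimension $n=d-k+1\ge d/2$. Projected queries of norm below one are answered by homogeneity, which only reduces the error. The estimate of $v$ is the output with the largest projection onto this space. We may therefore work in $\R^n$ with one component. Each oracle below gives the prescribed answers as long as they are legal, and exact answers afterwards.

\subsection{Parts (a)--(c)}

(a) Let $v\perp w$ be unit vectors. If $\epsilon\ge1$, the answers $\ip{u,v}^2v+\ip{u,w}^2w$ are legal both for $v^{\otimes3}$ and for $w^{\otimes3}$. No estimate is accurate for both.

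(b) Draw $v$ uniformly and answer $0$. This is legal when $\ip{u,v}^2\le\eta$. The run in which all answers are $0$ is independent of $v$. By Lemma~\ref{lem:tails}(a), the success probability is at most $2Qe^{-d\eta/4}+2e^{-n/3}$. Hence $4Q\ge e^{d\eta/4}$.

(c) Let $\tau=\sqrt{2\ln(20Q)/(n-1)}$ and $s=\min\{\epsilon/6,\eta/(3\tau)\}$. Fix a unit vector $e$ and let $v=\sqrt{1-s^2}\,e+sw$, where $w$ is a uniform unit vector in $e^\perp$. Answer $\sqrt{1-s^2}\ip{u,e}^2e$. The error has norm at most $s+3\|v-e\|\le6s$, and its inner product with $v$ is at most $3s|\ip{u,w}|$ in absolute value.

The run with these answers is independent of $w$. By Lemma~\ref{lem:tails}(a), all its answers are legal with probability at least $0.9$. If $\zeta<s$, its output cannot be accurate for both $w$ and $-w$. The success probability would then be at most $0.6$, so $\zeta\ge s$.

\subsection{Part (d)}

The oracle will arrange that the exposed coordinates of $v$ are nearly known polynomials in hidden random signs. To answer $u$, it stores the polynomial for $\ip{u,v}^2$ in a new coordinate of $v$. The answer is then correct along $v$, yet reveals nothing about the signs. We first need a Hilbert norm on polynomials that controls both products and tails.

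Put $\ell=\lceil20\log_2n\rceil$, $M=4\ell^2+2$ and $W=3M\sqrt\ell$. Let $\omega_0=1$ and $\omega_m=(W/m)^m$. For a multilinear polynomial $f$ of degree at most $M$ in independent uniform signs, with homogeneous parts $f^{=m}$, define
\[
\tn f^2=(M+1)^2\sum_{m=0}^M\omega_m^2\|f^{=m}\|_{L^2}^2 .
\]

\begin{lem}\label{lem:alg}
If $\deg f+\deg g\le M$, then $\tn{fg}\le\tn f\,\tn g$. Also, each of the events $|f|>2\tn f$ and $|f^{>\ell}|>2\cdot3^{-\ell}\tn f$ has probability at most $2^{-\ell}$, where $f^{>\ell}=\sum_{m>\ell}f^{=m}$.
\end{lem}
\begin{proof}
Let $a,b\ge1$ and $m=a+b\le M$. Apply H\"older's inequality with exponents $2m/a$ and $2m/b$, then Lemma~\ref{lem:bonami} and $2x-1\le x^2$. This gives
\[
\|f^{=a}g^{=b}\|_{L^2}\le(m/a)^a(m/b)^b\|f^{=a}\|_{L^2}\|g^{=b}\|_{L^2}=\frac{\omega_a\omega_b}{\omega_m}\|f^{=a}\|_{L^2}\|g^{=b}\|_{L^2}.
\]
The final bound is trivial if $a=0$ or $b=0$. The weights increase on $\{0,\dots,M\}$, so $\tn{f^{=a}g^{=b}}\le(M+1)\omega_a\omega_b\|f^{=a}\|_{L^2}\|g^{=b}\|_{L^2}$. Summing over $a,b$ and applying Cauchy--Schwarz proves the first claim.

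Next, $\ell^{m/2}\le3^{-m}\omega_m$ for $m\le M$. So Lemma~\ref{lem:bonami} gives $\|f^{=m}\|_{L^\ell}\le3^{-m}\tn f/(M+1)$. Sum over $m$ and apply Markov's inequality to the $\ell$th power.
\end{proof}

\paragraph{The oracle}
Draw $v$ uniformly and let $N=\lfloor n/100\rfloor$. The oracle builds an orthonormal list of directions $e$, each labeled with a polynomial $p_e$. Let $q$ be the Taylor polynomial of degree $\ell$ of $\sqrt{1-x}$ at $0$. Its coefficients are at most $1$ in absolute value. On the query $u_t$, for $t\le N$, the oracle proceeds as follows.
\begin{enumerate}
\item Append a direction $e_t$, chosen by a fixed rule so that $u_t$ lies in the span of the list. Write $\sqrt n\ip{v,e_t}=r_ts_t$ with $r_t\ge0$ and $s_t=\pm1$. Label $e_t$ with the polynomial $r_ts_t$ in the variable $s_t$. Abandon the construction if $\sum_{m\le t}r_m^2>n/2$.
\item Let $f_t=\sum_e\ip{u_t,e}p_e$, and let $F_t$ be the part of $f_t^2$ of degree at most $\ell$. By Gram--Schmidt in $\tn\cdot$, define $h_t$ so that $F_t=\sum_{m\le t}\gamma_{tm}h_m$. The $h_m$ are orthogonal and have norm $1$ or $0$. In the latter case set $\gamma_{tm}=0$.
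\item Draw a new sign $s_t'$. Let $\bar h_t$ be the value of $h_t$ at the actual signs, clipped to $[-2,2]$. Append a uniformly random orthonormal pair $e_t',e_t''$, orthogonal to the list, subject to
\[
\sqrt n\ip{v,e_t'}=\bar h_t,\qquad\sqrt n\ip{v,e_t''}=s_t'\sqrt{16-\bar h_t^2}.
\]
Label them with $h_t$ and $4s_t'\,q(h_t^2/16)$.
\item Answer $y_t=n^{-1/2}\sum_{m\le t}\gamma_{tm}e_m'$.
\end{enumerate}
Call the part of $v$ orthogonal to the list the \emph{residual}. After round $t$ its squared norm is $1-\sum_{m\le t}(r_m^2+16)/n\ge1/3$, so step 3 is feasible. The direction $e_t''$ is there to make this norm independent of the signs. We analyze this process without the legality check, and show that the check rarely fails.

\paragraph{The signs stay hidden}
Let the \emph{record} consist of the algorithm's coins, the directions and the numbers $r_m$. It determines all queries, labels and answers. We claim that, given the record, the signs are independent and uniform, and the residual is independent of them and uniform on a sphere of known radius.

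We use induction. In step 1, the sign of one coordinate of a uniform point on a sphere is independent of its absolute value and of the other coordinates. In step 3, condition on all the signs. The joint law of the residual and the new pair is invariant under orthogonal maps of the unexposed space. So the pair is a uniform orthonormal pair, whatever the signs are. Given the pair, the new residual is uniform on a sphere whose squared radius has dropped by exactly $16/n$. This proves the claim.

The unexposed space always has dimension at least $0.97n$. Hence $\mathbb Er_t^2\le1.04$, and by Markov's inequality the construction is abandoned with probability at most $0.03$. By Lemma~\ref{lem:tails}(a), all $r_t\le\sqrt\ell$ with probability $1-o(1)$.

\paragraph{The answers are legal}
All labels have degree at most $2\ell^2+1=M/2$. A single sign has norm $(M+1)W=O(\ell^{4.5})$. By Lemma~\ref{lem:alg}, $\tn{q(h_t^2/16)}\le M+2$. So if all $r_t\le\sqrt\ell$, the labels of the $e_t$ and $e_t''$ have norm $O(\ell^{6.5})$. These labels are mutually orthogonal, since the newest variable in each of their monomials is the sign introduced with that direction. The labels $h_t$ are orthogonal among themselves. Since $\|u_t\|=1$, we get
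\[
\tn{f_t}=O(\ell^{6.5}),\qquad\sqrt n\,\|y_t\|=\tn{F_t}\le\tn{f_t^2}\le\tn{f_t}^2=O(\ell^{13}).
\]

Now condition on the record and apply Lemma~\ref{lem:alg} to $h_t$, $f_t$ and $f_t^2$. Except with probability $3N2^{-\ell}=o(1)$, their values at the actual signs satisfy, for all $t$,
\[
|h_t|\le2,\qquad|f_t|=O(\ell^{6.5}),\qquad|f_t^2-F_t|=O(3^{-\ell}\ell^{13}).
\]
Then no clipping occurs, and each label is within $2\cdot4^{-\ell}$ of $\sqrt n\ip{v,e}$. Therefore
\[
\sqrt n\ip{u_t,v}=f_t+O(\sqrt n\,4^{-\ell}),\qquad\ip{y_t,v}=F_t/n .
\]
The error $y_t-\ip{u_t,v}^2v$ thus has norm $O(\ell^{13}/\sqrt n)\le\epsilon$. Its inner product with $v$ is at most $n^{-20}\le\eta$ in absolute value.

With probability at least $0.9$, then, all answers are legal and all queries have $|\ip{u_t,v}|=O(\ell^{6.5}/\sqrt n)<1/2$. If $Q<N$, treat the normalized output as one more query. It is not accurate on this event, a contradiction. Hence $Q\ge N$. \qed

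\section{Proofs for the Streaming and Private Methods}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Use $K=1$ and $\epsilon=\sqrt d\,\eta$, and let $Q=2JL(R+1)$. Take batches of size $n=\lceil2\sigma^2\eta^{-2}\ln(40dQ)\rceil$. Extend the $v_i$ to an orthonormal basis. Given the past, each coordinate of an error in this basis is sub-Gaussian with parameter $\sigma/\sqrt n$. So with probability at least $0.95$, all coordinates of the first $Q$ errors are at most $\eta$ in absolute value. These answers are legal, and Theorem~\ref{thm:fast} applies. The method reads at most $2J(R+1)n$ samples and stores $O(L)$ vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
A query has $\ell_2$-sensitivity at most $6\|u\|_\infty^2\le6m_0$. The queries, the halting rule and the output depend on $T$ only through earlier answers. Privacy follows from Lemma~\ref{lem:gauss} with $\varrho=\varepsilon^2/(16\ln(1/\delta))$.

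For utility, let $\tau=\nu\sqrt{2\Lambda}\le\eta$. With probability at least $0.98$, all coordinates of all noise vectors are at most $\tau$ in absolute value, both in the standard basis and in a basis extending the $v_i$. The answers are then legal. Assume this event and that of Lemma~\ref{lem:start}. It remains to show that no query has $\|u\|_\infty^2>m_0$.

We may assume $m_0<1$, so $d>400\Lambda$. By Lemma~\ref{lem:tails}(a) and (c), with probability at least $0.98$ all starts have $\|u\|_\infty^2\le2\Lambda/d$ and all deflated answers have $\|\bar y\|\ge\nu\sqrt d/2$.

Let $V$ be the span of the $v_i$. We claim that each $b\in\cB$ is within $\ell_\infty$-distance $2\tau$ of $V$. If this holds so far, Lemma~\ref{lem:defl} places each $\bar y(u)$ within distance $(1+2\alpha^2)\tau\le3\tau$ of $V$. A vector added to $\cB$ comes from a query with $\alpha\le1/38$, by Lemma~\ref{lem:conv}. The claim follows by induction.

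Write $\bar y=w+r$ with $w\in V$ and $\|r\|_\infty\le3\tau$. Incoherence gives $\|w\|_\infty\le\sqrt{\mu_0k/d}\,(\|\bar y\|+3\tau\sqrt d)$. Since $\mu_0\ge1$,
\[
\frac{\|\bar y\|_\infty}{\|\bar y\|}\le\sqrt{\frac{\mu_0k}d}\,\big(1+6\sqrt{2\Lambda}\big)+6\sqrt{\frac{2\Lambda}d}\le\sqrt{m_0}.
\]
So the method never halts early, and Theorem~\ref{thm:fast} applies. The total failure probability is at most $0.09$.
\end{proof}

\section{Technical Lemmas}

\begin{lem}[Tail bounds]\label{lem:tails}
\begin{enumerate}
\item[(a)] If $v$ is uniform on the unit sphere of $\R^n$ and $\|u\|\le1$, then $\Pr[|\ip{u,v}|>t]\le2e^{-nt^2/2}$ \cite{ball}.
\item[(b)] If $g\sim\mathcal N(0,1)$ has density $\phi$ and $x\ge1$, then $\phi(x)/(2x)\le\Pr[g>x]\le\phi(x)/x$ (Mills' ratio).
\item[(c)] If $z\sim\mathcal N(0,I_d)$ and $w$ is fixed, then $\Pr[\|w+z\|\le\sqrt d/2]\le\Pr[\|z\|\le\sqrt d/2]\le e^{-d/8}$ \cite{and,lm}.
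\end{enumerate}
\end{lem}

\begin{lem}[Matrix Gaussian series, \cite{tropp}]\label{lem:tropp}
Let $A_l$ be symmetric $d\times d$ matrices with $\sum_lA_l^2\preceq sI$, and let $g_l$ be independent standard Gaussians. Then $\Pr[\|\sum_lg_lA_l\|_\op\ge t]\le2de^{-t^2/(2s)}$.
\end{lem}

\begin{lem}[Bonami's inequality, \cite{od}, Chapter 9]\label{lem:bonami}
A polynomial $f$ of degree at most $m$ in independent uniform signs satisfies $\|f\|_{L^p}\le(p-1)^{m/2}\|f\|_{L^2}$ for all $p\ge2$.
\end{lem}

\begin{lem}[Composition of Gaussian mechanisms, \cite{bs}]\label{lem:gauss}
Answer at most $Q$ adaptively chosen queries of $\ell_2$-sensitivity at most $s$, adding independent $\mathcal N(0,\nu^2I)$ noise to each. With $\varrho=Qs^2/(2\nu^2)$, the result is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.
\end{lem}

\end{document}
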